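\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{defn}[thm]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}

\title{Learning to Abstain at Every Rate at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abstaining classifier is usually deployed as a confidence ranking with an adjustable cutoff.
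For semi-supervised aggregation of an ensemble, Balsubramani determined the minimax error $V(\alpha)$ one abstain rate $\alpha$ at a time.
We determine what can be guaranteed at all rates together.
From $m$ labels we learn one ranking whose error curve lies below the Bayes curve of a \emph{single} feasible labeling, up to an excess of order $\sqrt{V(\alpha)(\log\log(4/V(\alpha))+\log(1/\delta))/m}$ with probability $1-\delta$.
That Bayes curve never exceeds $V$. On $n$ test examples, its area can be smaller by a factor $\Theta(\log n)$ than the area incurred by any choice of per-rate minimax classifiers.
The excess is optimal, including the iterated logarithm, and does not depend on the number of predictors, examples or classes.
The result rests on exact solutions of two games that contain the fixed-rate game as a special case.
\end{abstract}

\section{Introduction}

A laboratory screens a batch of samples automatically and sends the doubtful ones to a pathologist.
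How many it can send changes from day to day.
It therefore wants one list, ordered by confidence, that can be cut anywhere: samples above the cut receive the automatic diagnosis, and the rest are referred.
The list is judged by its \emph{error curve}, which records the error at each position of the cut.

When the label probabilities are known, sorting by conditional error is optimal for every cut (\cite{C70}).
Balsubramani \cite{B16} studied the tradeoff when they are unknown, in the model of Balsubramani and Freund \cite{BF15}.
There the learner sees an ensemble's predictions on $n$ unlabeled examples, and bounds on the ensemble's accuracy confine the true labeling to a polytope $Z$.
The main theorem of \cite{B16} gives the smallest worst-case error $V(\alpha)$ at abstain rate $\alpha$, and a classifier attaining it.
The function $V$ is the \emph{Pareto frontier}.

No single value $V(\alpha)$ can be lowered.
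But the theorem treats each rate as a separate game, and this has two costs.
Its classifiers for different rates need not be cuts of one list.
Also, its worst-case labeling changes with the rate, while the data have only one labeling, so the frontier as a whole can be much too pessimistic.

Our main result (Theorem \ref{thm:main}) addresses both.
Call the best error curve for a known labeling $\vz$ the \emph{Bayes curve} of $\vz$.
Using $m$ labeled examples, we learn one randomized list.
With probability $1-\delta$ there is a single $\bar\vz\in Z$ such that, at every rate $\alpha\in\{0,\frac1n,\dots,1\}$, the error of the list exceeds the Bayes curve of $\bar\vz$ by at most
\begin{equation}\label{eq:intro}
O\left(\sqrt{\frac{V(\alpha)\left(\log\log\frac{4}{V(\alpha)}+\log\frac1\delta\right)}{m}}\right).
\end{equation}
The frontier is the upper envelope of these Bayes curves, so the list attains the whole frontier up to \eqref{eq:intro}.
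It makes no errors wherever $V(\alpha)=0$.
Its limiting guarantee on the area under the curve can beat the classifiers of \cite{B16} by a factor $\Theta(\log n)$ (Proposition \ref{prop:area}).
The limiting guarantee cannot be strengthened, and the order of \eqref{eq:intro} is optimal even for attaining $V$ alone (Theorem \ref{thm:lower}).

Section \ref{sec:setup} gives the setting.
Section \ref{sec:weights} solves, without labels, the game in which the rates are averaged with fixed weights.
Section \ref{sec:all} uses that solution to solve a sequential game and to reach the main result.
Section \ref{sec:disc} discusses earlier work.
Appendix \ref{sec:proofs} contains the proofs, and Appendix \ref{sec:general} extends the main result to any number of classes and any bounded loss matrix.

\section{A Semi-Supervised Setting for Rankings}\label{sec:setup}

We use the model of \cite{BF15,B16}.
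The matrix $\vF\in\RR^{p\times n}$ holds the predictions of $p$ predictors on $n$ test examples, and has columns $\vx_j$.
A predictor that outputs $0$ on some examples is a \emph{specialist}.
A labeling is a vector $\vz\in[-1,1]^n$, where $z_j$ is the mean of the $\pm1$ label of example $j$.
The true labeling lies in the known, nonempty set
\[
Z=\left\{\vz\in[-1,1]^n:\tfrac1n\vF\vz\ge\vb\right\}.
\]
A classifier predicts on example $j$ with probability $p_j$, and its prediction has mean $g_j$.
The frontier is
\begin{equation}\label{eq:V}
V(\alpha)=\min_{\substack{\vg\in[-1,1]^n,\ \vp\in[0,1]^n\\ \frac1n\sum_jp_j\ge1-\alpha}}\ \max_{\vz\in Z}\ \frac1{2n}\sum_{j=1}^np_j(1-z_jg_j).
\end{equation}
Write $V_k=V(1-k/n)$ for its value when $k$ predictions are required.

A \emph{ranker} $\rho$ is a distribution over pairs $(r,\vg)$, where the permutation $r$ gives example $j$ the rank $r_j$, and $\vg\in\{\pm1\}^n$.
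With cutoff $k$, it predicts $g_j$ if $r_j\le k$ and abstains otherwise.
Its error curve $L(\rho,\vz)\in\RR^n$ and the Bayes curve $B(\vz)\in\RR^n$ are
\[
L_k(\rho,\vz)=\frac1{2n}\,\EE_\rho\sum_{j:\,r_j\le k}(1-z_jg_j),
\qquad
B_k(\vz)=\frac1{2n}\sum_{i\le k}\left(1-|\vz|_{(i)}\right).
\]
Here $|\vz|_{(1)}\ge\dots\ge|\vz|_{(n)}$ are the sorted magnitudes of the entries.
Curves have value $0$ at $k=0$, and inequalities between vectors are coordinatewise.
Each cutoff of a ranker gives a classifier as in \eqref{eq:V}, with exactly $n-k$ abstentions on every draw.

\begin{obs}\label{obs:bayes}
(i) Under $\vz$, every classifier with abstain rate at most $1-k/n$ has error at least $B_k(\vz)$, and one ranker attains $B_k(\vz)$ for all $k$.
(ii) Each $B_k$ is concave in $\vz$. The increments $B_k(\vz)-B_{k-1}(\vz)$ are nondecreasing in $k$ and lie in $[0,1/n]$.
(iii) $V_k=\max_{\vz\in Z}B_k(\vz)$.
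\end{obs}

A \emph{labeled draw} is a uniform index $j\in[n]$ together with a label $y\in\{\pm1\}$ of mean $z_j$.
Section \ref{sec:all} uses $m$ independent labeled draws, with $Z$ fixed beforehand.

The i.i.d.\ labeled set assumed in \cite{B16} can supply these draws.
Reserve $m$ of its examples, estimate $\vb$ from the others, and pool the reserved examples with the test set.
Given the pool and its labels, the reserved examples form a uniformly random subset.
When $a$ of them have been used, repeat a random used one with probability $a/n$, and otherwise take a new one.
This produces independent uniform draws, so our guarantees apply to the pool whenever $\vb$ is valid for it.

\section{Ranking with Fixed Weights}\label{sec:weights}

Suppose first that the importance of each cutoff is known.
Given weights $w_1\ge\dots\ge w_n\ge w_{n+1}=0$, score a curve $c$ by
\[
S_w(c)=\sum_{k=1}^n(w_k-w_{k+1})c_k=\sum_{i=1}^nw_i(c_i-c_{i-1}).
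\]
Thus a mistake at rank $i$ has weight $w_i$. The value of the weighted game is
\[
W(w)=\min_\rho\max_{\vz\in Z}S_w(L(\rho,\vz)).
\]

\begin{defn}
For $\sigma\in\RR^p$, the \textbf{ordered slack function} is
\[
\gamma(\sigma,w)=-\vb^\top\sigma+\frac1n\max_{0\le k\le n}\Big[\sum_{i\le k}|\vF^\top\sigma|_{(i)}+\sum_{i>k}w_i\Big].
\]
\end{defn}

This is convex in $\sigma$. For $w_1=\dots=w_n=1$ it is the slack function of \cite{BF15}.

\begin{thm}\label{thm:weights}
The value of the weighted game is
\[
W(w)=\max_{\vz\in Z}S_w(B(\vz))=\tfrac12\min_{\sigma\ge0}\gamma(\sigma,w).
\]
Let $\sigma^*$ be any minimizer. Let $q_j$ be $\vx_j^\top\sigma^*$ clipped to $[-\theta,\theta]$, where $\theta\in[0,w_1]$ is as large as possible subject to
\begin{equation}\label{eq:major}
\sum_{i\le k}|\vq|_{(i)}\le\sum_{i\le k}w_i\qquad\text{for all }k.
\end{equation}
There is a ranker with $\EE[w_{r_j}g_j]=q_j$ for all $j$, and every such ranker is minimax optimal.
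\end{thm}

A minimax ranker can be computed by a linear program of polynomial size (Appendix \ref{sec:general}).
One choice of weights recovers the fixed-rate game.

\begin{cor}\label{cor:rate}
For every $\alpha\in[0,1]$,
\[
V(\alpha)=\frac12\min_{\sigma\ge0}\Big[-\vb^\top\sigma+\max\Big\{\frac1n\sum_j|\vx_j^\top\sigma|,\ \ 1-\alpha+\frac1n\sum_j\big[|\vx_j^\top\sigma|-1\big]_+\Big\}\Big].
\]
Take $\vq$ from Theorem \ref{thm:weights} with $w_i=\min\{1,[(1-\alpha)n-i+1]_+\}$.
Any $\vp$ with $|q_j|\le p_j\le1$ and $\sum_jp_j=(1-\alpha)n$, together with $g_j=q_j/p_j$ (where $0/0=0$), is optimal in \eqref{eq:V}.
\end{cor}

The solution in \cite{B16} has an outer maximization over a Lagrange multiplier, found there by line search.
Corollary \ref{cor:rate} needs only one convex minimization.

For other weights, $W(w)$ can be much smaller than the score of the frontier.
Take $w_i=n-i+1$, so that $S_w(c)=\sum_kc_k$ is the area under the curve, and call the resulting value $W_{\rm area}$.
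Let $H_n=\sum_{i\le n}1/i$.

\begin{prop}\label{prop:area}
Always $\sum_kV_k\le H_nW_{\rm area}$.
For each $n\ge2$ there is an instance with one real-valued predictor, and a labeling $\vz^\circ\in Z$, with the following property.
However a minimax classifier is chosen for each rate $1-k/n$, the errors of these classifiers under $\vz^\circ$ sum to at least $\frac12H_nW_{\rm area}$.
\end{prop}

So classifiers that are optimal rate by rate can incur a logarithmic factor more error, on one labeling, than a single ranker incurs on any labeling.

\section{Predicting with Every Abstain Rate}\label{sec:all}

The ranker of Theorem \ref{thm:weights} depends on $w$.
We now use labeled draws to find one ranker that serves all weights.

\subsection{Solving the Game}

Consider a game with $m$ rounds. In round $t$:
\begin{enumerate}
\item The predictor chooses a ranker $\rho_t$.
\item The adversary chooses $\vz_t\in Z$.
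\item A pair $(r,\vg)\sim\rho_t$ and an independent labeled draw $(j,y)$ from $\vz_t$ are revealed. If $g_j\ne y$, one error is charged to every cutoff $k\ge r_j$.
\end{enumerate}
Let $N_t\in\mathbb Z^n$ count the errors at each cutoff after $t$ rounds.
The predictor pays $\Phi(N_m)$, where $\Phi$ is any coordinatewise nondecreasing function.
For $m=1$ and $\Phi(N)=N_k$, the value is $V_k$.

For a nondecreasing curve $c\in[0,1]^n$, let $\xi(c)$ be the random vector $(\vone[U\le c_k])_{k\le n}$, with $U$ uniform on $[0,1]$.
The law of a nondecreasing $0/1$ vector is determined by its mean.
Hence, given the past and the two moves, $N_t-N_{t-1}$ has the law of $\xi(L(\rho_t,\vz_t))$.
Write $\vone_{\ge i}$ for the indicator vector of $\{i,\dots,n\}$.

\begin{thm}\label{thm:seq}
The value of the game is $\Phi_0(0)$, where $\Phi_m=\Phi$ and
\[
\Phi_{t-1}(N)=\max_{\vz\in Z}\EE\,\Phi_t\big(N+\xi(B(\vz))\big).
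\]
More generally, let $\Psi_0,\dots,\Psi_m$ be nondecreasing functions with
\begin{equation}\label{eq:super}
\EE\,\Psi_t\big(N+\xi(B(\vz))\big)\le\Psi_{t-1}(N)\qquad\text{for all }t,\ N\text{ and }\vz\in Z.
\end{equation}
If $\rho_t$ is minimax for the weights $w_i=\Psi_t(N_{t-1}+\vone_{\ge i})-\Psi_t(N_{t-1})$, then $\Psi_t(N_t)$ is a supermartingale against every adversary.
\end{thm}

The recursion describes a game in which the adversary announces $\vz_t$ before the predictor moves.
Thus, for every monotone criterion, the predictor loses nothing by moving first.

\begin{cor}\label{cor:dkw}
For each $\epsilon\ge\sqrt{\ln2/(2m)}$, the predictor can ensure
\[
\Pr\left[\exists k:\ N_{m,k}/m>V_k+\epsilon\right]\le e^{-2m\epsilon^2}.
\]
\end{cor}

The right side is Hoeffding's bound for a minimax classifier at one rate. Here it covers all rates together.

\subsection{The Attainable Region}

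Now fix the true labeling, and ask for one ranker to use after training ends. Define
\[
\cC=\{c\in\RR^n:\ c\le B(\bar\vz)\text{ for some }\bar\vz\in Z\}.
\]
An upper guarantee on error curves is a set that is closed and downward closed.
Under $\vz$, no family of classifiers has a curve below $B(\vz)$ at any cutoff.
So a guarantee that can be approached for every $\vz\in Z$ must contain $\cC$.
The frontier gives the guarantee $\{c:c_k\le V_k\ \forall k\}$, the smallest orthant containing $\cC$.
Our main theorem attains $\cC$ itself.

For $\delta\in(0,\frac12]$ and $u\in(0,1]$, put
\[
\lambda(u)=\ln\frac{\log_2(4/u)}{\delta},\qquad
\varepsilon(u)=\sqrt{\frac{u\,\lambda(u)}m},\qquad\varepsilon(0)=0.
\]

\begin{thm}\label{thm:main}
There is a learner that takes $\vF,\vb,\delta$ and $m$ labeled draws and outputs a ranker $\hat\rho$ with the following property.
For every true labeling $\vz\in Z$, with probability at least $1-\delta$ there is a $\bar\vz\in Z$ such that
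\[
L_k(\hat\rho,\vz)\le B_k(\bar\vz)+390\,\varepsilon(V_k)\qquad\text{for all }k\in[n].
\]
On this event, for all cutoffs $k$ and all weights $w$,
\[
L_k(\hat\rho,\vz)\le V_k+390\,\varepsilon(V_k),\qquad
S_w(L(\hat\rho,\vz))\le W(w)+390\,w_1\sqrt{\frac{\ln(2/\delta)}m}.
\]
The learner solves $O(mn)$ linear or convex programs of polynomial size. The convex programs need only additive accuracy $\delta/(6m)$.
\end{thm}

The learner plays the strategy of Theorem \ref{thm:seq} with a potential that measures, at many scales, how far $N_t$ is from $t\,\cC$.
It averages the rankers it played, and then moves a few very safe predictions to the top of the list.

\begin{thm}\label{thm:lower}
Let $J\ge1$ be an integer, $\delta\le\frac14$, $m\ge J4^{J+1}\ln(J/\delta)$, and let $n$ be a multiple of $5J$.
There is an instance with $3J$ specialists on which every learner has the following behavior for some $\vz\in Z$.
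With probability greater than $\delta$, its output ranker $\hat\rho$ has a cutoff $k$ with
\[
0<V_k\le\frac1{2J}\qquad\text{and}\qquad L_k(\hat\rho,\vz)\ge V_k+\frac{\varepsilon(V_k)}{200}.
\]
\end{thm}

Letting $J$ grow shows that the iterated logarithm cannot be replaced by a function of smaller order as $V_k\to0$.
The theorem also covers learners that ignore their labels.
So on these instances no ranker meets the frontier at all rates in the worst case.

\section{Related Work and Discussion}\label{sec:disc}

\subsection{Related Work}

The error curve is an unnormalized form of the risk--coverage curve (\cite{EYW10}).
The model, its duality lemma and the use of clipped linear scores come from \cite{BF15}; the frontier comes from \cite{B16}.
Fathony et al.\ \cite{F18} solve a related moment-constrained game for multiclass prediction with a fixed abstention cost.
The identity between minimax loss and maximal Bayes loss, which gives the first equality of Theorem \ref{thm:weights}, is classical (\cite{GD04}).
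The set \eqref{eq:major} is the dual ball of the sorted $\ell_1$ norm (\cite{SLOPE}).

The closest work on simultaneous optimality concerns omniprediction (\cite{G22,G23}).
Casacuberta and Kanade \cite{CK25} learn one predictor that yields good abstaining classifiers for a class of fixed-cost losses.
For binary labels, \cite{OKK25,GT25,NR26} obtain omniprediction with additive excess $\tilde O(m^{-1/2})$, the last two with deterministic predictors.
Hu and Vadhan \cite{HV25} construct one simulator that witnesses many notions of entropy, and our $\bar\vz$ plays a similar role.
Those papers study general comparator or test classes and do not assume a known set $Z$.
Knowing $Z$ lets us obtain an exactly feasible witness and an excess that vanishes with $V_k$, with no $\log m$ factor and no dependence on the number of classes.

Our strategy belongs to the theory of approachability (\cite{Bl56}), particularly its potential-based and response-based forms (\cite{HM01,BS15}).
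Convergence to $\cC$, without the sharp rate, can be deduced from Blackwell's theorem and Observation \ref{obs:bayes}.
Reducing a sequential game to martingale bounds by minimax duality, and playing a relaxation such as \eqref{eq:super}, follow \cite{RST11,RSS12}.
We also use standard dyadic chaining, and the last step of the learner is the doubling method of incremental approximation (\cite{LNRW10}).

\subsection{Novelty and Limitations}

To our knowledge, the ordered solution of the ensemble game, the logarithmic separation of $\cC$ from the frontier, and the matching bounds of Theorems \ref{thm:main} and \ref{thm:lower} are new.
Two features of rankings make the sharp rate possible.
The possible error vectors of a round form a chain, so every monotone potential reduces exactly to a weighted game.
Bayes curves are convex in $k$, so one small family of intervals controls all of them.

The main theorem uses labeled draws in addition to $\vF$ and $\vb$, and Theorem \ref{thm:lower} shows that they are needed.
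As in \cite{B16}, the guarantees are transductive and average over the classifier's randomization.
We have not optimized the constants or the running time, which is larger than that of a single slack minimization.

\appendix

\section{Proofs and Ancillary Results}\label{sec:proofs}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Observation \ref{obs:bayes}]
A prediction on example $j$ errs with probability at least $(1-|z_j|)/2$, with equality for the sign of $z_j$.
Subject to $\sum_jp_j\ge k$, the total is smallest on the $k$ largest values of $|z_j|$.
Sorting by $|z_j|$ attains this for all $k$, which proves (i).
So $B_k$ is a minimum of affine functions of $\vz$, and the rest of (ii) follows from its formula.
In the variables $p_j$ and $q_j=p_jg_j$, the game \eqref{eq:V} is biaffine on compact convex sets.
The minimax theorem and (i) give (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
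The payoff is biaffine in $(\rho,\vz)$, so the minimum and maximum may be exchanged.
Since $w_k-w_{k+1}\ge0$, Observation \ref{obs:bayes}(i) gives the first equality.

For a ranker $\rho$, put $q_j=\EE[w_{r_j}g_j]$. Then
$S_w(L(\rho,\vz))=\frac1{2n}(\sum_iw_i-\vz^\top\vq)$.
By Lemma \ref{lem:hull}, $\vq$ ranges over the set $Q$ defined by \eqref{eq:major}.
Linear programming duality, as in \cite{BF15}, gives
\[
\max_{\vz\in Z}\left(-\tfrac1n\vz^\top\vq\right)=\min_{\sigma\ge0}\left[-\vb^\top\sigma+\tfrac1n\|\vF^\top\sigma-\vq\|_1\right].
\]
Fix $\sigma$, and set $\vs=\vF^\top\sigma$ and $\Delta=\max_{0\le k\le n}\sum_{i\le k}(|\vs|_{(i)}-w_i)$.
Then $\gamma(\sigma,w)=-\vb^\top\sigma+\frac1n(\sum_iw_i+\Delta)$.
It therefore suffices to show that $\min_{\vq\in Q}\|\vs-\vq\|_1=\Delta$, and that the stated clipping attains this minimum.

For $\vq\in Q$, summing $|s_j|-|q_j|$ over the $k$ largest $|s_j|$ and maximizing over $k$ gives $\|\vs-\vq\|_1\ge\Delta$.
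Conversely, $0\le\Delta\le\|\vs\|_1$, so some $\theta'\in[0,\|\vs\|_\infty]$ has $\sum_j[|s_j|-\theta']_+=\Delta$.
Let $\vq'$ be $\vs$ clipped at $\theta'$, and let $l\ge1$ count the $j$ with $|s_j|\ge\theta'$.
For $k\ge l$,
\[
\sum_{i\le k}|\vq'|_{(i)}=\sum_{i\le k}|\vs|_{(i)}-\Delta\le\sum_{i\le k}w_i.
\]
For $k<l$, the left side is $k\theta'$, and the case $k=l$ gives $k\theta'\le\frac kl\sum_{i\le l}w_i\le\sum_{i\le k}w_i$.
Thus $\vq'\in Q$ and $\theta'\le w_1$.
The largest feasible level $\theta$ is at least $\theta'$, so clipping at $\theta$ moves $\vs$ by at most $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $\kappa=(1-\alpha)n$.
Scaling $\vp$ down cannot increase the error, so we may require $\sum_jp_j=\kappa$ in \eqref{eq:V}.
The error is then $\frac1{2n}(\kappa-\vz^\top\vq)$, where $q_j=p_jg_j$ ranges over $\{\|\vq\|_\infty\le1,\ \|\vq\|_1\le\kappa\}$.
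The given weights have $\sum_{i\le k}w_i=\min\{k,\kappa\}$, so this set is $Q$ and $V(\alpha)=W(w)$.
Finally, $\sum_{i>k}w_i=[\kappa-k]_+$, and
\[
\max_k\Big[\sum_{i\le k}|\vs|_{(i)}+[\kappa-k]_+\Big]=\max\Big\{\|\vs\|_1,\ \kappa+\sum_j[|s_j|-1]_+\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:area}]
For $\vz\in Z$ we have $(n-k+1)B_k(\vz)\le\sum_lB_l(\vz)\le W_{\rm area}$.
Hence $V_k\le W_{\rm area}/(n-k+1)$, and summing proves the first claim.

For the second, let the predictor output $j/n$ on example $j$, with $b=\frac{n+1}{2n}-\frac1{n^2}$.
In terms of $e_j=(1-z_j)/2$, the constraint is $\sum_jje_j\le\frac12$.
The ranker with $r_j=n+1-j$ and $g_j=1$ has area $\frac1n\sum_jje_j$, so $W_{\rm area}\le\frac1{2n}$.

Let $l\ge0$ be an integer with $a=2l+1\le n$.
The classifier with $p_j=\min\{1,j/a\}$ and $g_j=1$ has $\sum_j(1-p_j)=l$ and worst-case error at most $\frac1{2an}$.
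Now take any minimax classifier $(\vp,\vg)$ for the rate $l/n$.
Under the labeling whose only nonzero $e$-coordinate is $e_j=\frac1{2j}$, its error is at least $\frac{p_j}{2jn}$.
So $p_j\le\min\{1,j/a\}$ for all $j$, and the abstention constraint forces equality.
Let $\vz^\circ$ be this labeling for $j=1$.
The error under $\vz^\circ$ is at least $\frac1{2an}$.
Summing over odd $a\le n$ gives at least $H_n/(4n)\ge\frac12H_nW_{\rm area}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
The weights are nonnegative and nonincreasing because $\Psi_t$ is nondecreasing.
The vector $\xi(c)$ equals $\vone_{\ge i}$ with probability $c_i-c_{i-1}$, and is zero with the remaining probability. Therefore
\[
\EE\,\Psi_t(N_{t-1}+\xi(c))=\Psi_t(N_{t-1})+S_w(c),
\]
where the expectation is over $\xi(c)$ only.
By Theorem \ref{thm:weights}, $S_w(L(\rho_t,\vz_t))\le\max_{\vz\in Z}S_w(B(\vz))$.
With \eqref{eq:super}, this proves the supermartingale claim.

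The functions $\Phi_t$ are nondecreasing by induction and satisfy \eqref{eq:super}, so the value is at most $\Phi_0(0)$.
If the adversary always plays a maximizer in the recursion, then $L(\rho_t,\vz_t)\ge B(\vz_t)$ makes $\Phi_t(N_t)$ a submartingale.
So the value is at least $\Phi_0(0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dkw}]
Let $\Phi$ be the indicator of the event, and let $\xi_1,\dots,\xi_m$ be independent copies of $\xi((V_k)_k)$.
Since $B_k(\vz)\le V_k$, the functions $\Psi_t(N)=\EE\,\Phi(N+\sum_{s>t}\xi_s)$ satisfy \eqref{eq:super}.
Also $\Psi_0(0)\le\Pr[\sup_u(\hat F_m(u)-u)>\epsilon]$, where $\hat F_m$ is the empirical distribution function of $m$ independent uniforms.
Massart's inequality \cite{M90} bounds this by $e^{-2m\epsilon^2}$ whenever that quantity is at most $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $f\in\RR^n$, with $f_0=0$, and an integer interval $I=(k,k']$, write $f(I)=f_{k'}-f_k$.

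\medskip\noindent\emph{Step 1: a family of intervals.}
Fix $i\ge1$ and $u=2^{1-i}$ such that $\cK_i=\{k:u/2<V_k\le u\}$ is nonempty, and let $K=\max\cK_i$.
Since $B_K(\vz')\le u$ for every $\vz'\in Z$, Observation \ref{obs:bayes}(ii) gives, for $l\le K$,
\[
B_l(\vz')-B_{l-1}(\vz')\le\nu_l:=\min\Big\{\frac1n,\ \frac u{K-l+1}\Big\}.
\]
Moreover $\sum_{l\le K}\nu_l\le\int_0^n\min\{1/n,u/s\}\,ds=u(1+\ln\frac1u)\le iu$.
So $\phi(k)=\frac1u\sum_{k<l\le K}\nu_l$ lies in $[0,i]$.

For $k\in\cK_i$ and $d\ge0$, let $\pi_d(k)$ be the largest $k'\in\cK_i$ with $\lfloor2^d\phi(k')\rfloor=\lfloor2^d\phi(k)\rfloor$.
Then $k\le\pi_{d+1}(k)\le\pi_d(k)$, and $\pi_{d+1}(k)$ determines $\pi_d(k)$.
The map $\pi_d$ takes at most $2^d(i+1)$ values, and
\begin{equation}\label{eq:cell}
B_{\pi_d(k)}(\vz')-B_k(\vz')\le u2^{-d}\qquad\text{for all }\vz'\in Z.
\end{equation}
Define the following quantities, which depend on $i$:
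\[
\beta=3\ln\frac{i+1}\delta,\qquad M=mu+\beta,\qquad R=\sqrt{M\beta},\qquad D=\big\lceil\log_2\sqrt{M/\beta}\,\big\rceil.
\]
Put $I_0(k)=(0,\pi_0(k)]$, and $I_d(k)=(\pi_d(k),\pi_{d-1}(k)]$ for $1\le d\le D$. Every $f$ satisfies
\begin{equation}\label{eq:chain}
f_{\pi_D(k)}=f(I_0(k))-\sum_{d=1}^Df(I_d(k)).
\end{equation}
Let $\cI$ contain these intervals, each counted once for every pair $(i,d)$ at which it occurs.
To an interval at $(i,d)$ assign
\[
v_I=2^{1-d}M,\quad\beta_I=(d+1)\beta,\quad\eta_I=\min\Big\{\frac12,\sqrt{\beta_I/v_I}\Big\},\quad\tau_I=\eta_Iv_I+\frac{\beta_I}{\eta_I}.
\]
We need three estimates. First, \eqref{eq:cell} and $B_K(\vz')\le u$ give
\begin{equation}\label{eq:cap}
mB(\vz')(I)\le v_I\qquad\text{for all }I\in\cI,\ \vz'\in Z.
\end{equation}
Second, $e^{-\beta}=\delta^3/(i+1)^3\le\frac1{64}$, so
\begin{equation}\label{eq:union}
\sum_{I\in\cI}e^{-\beta_I}\le\sum_{i\ge1}\sum_{d\ge0}2^d(i+1)e^{-(d+1)\beta}\le\frac{32}{31}\Big(\frac{\pi^2}6-1\Big)\delta^3\le\frac\delta6.
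\end{equation}
Third, $\tau_I\le2\sqrt{v_I\beta_I}+2\beta_I$.
Cauchy--Schwarz gives $\sum_{l\ge1}\sqrt{l2^{-l}}\le(\sum_ll2^{-l/2}\sum_l2^{-l/2})^{1/2}<4.5$.
Also $(D+1)(D+2)\le3\cdot2^D\le6\sqrt{M/\beta}$. Hence
\begin{equation}\label{eq:sum}
\sum_{d=0}^D\tau_{I_d(k)}\le4R\sum_{l\ge1}\sqrt{l2^{-l}}+(D+1)(D+2)\beta\le24R.
\end{equation}

\medskip\noindent\emph{Step 2: the potential.}
Define
\begin{align*}
G_t(f)&=\sum_{I\in\cI}\ \sum_{s=\pm1}\exp\Big(s\eta_If(I)-\frac tm\eta_I^2v_I-\beta_I\Big),\\
\Psi_t(N)&=\inf\{G_t(f):\ f\in\RR^n,\ \bar\vz\in Z,\ f+tB(\bar\vz)\ge N\}.
\end{align*}
The function $\Psi_t$ is nonnegative and nondecreasing.
Evaluating it is a convex program, because $B$ is concave.

To check \eqref{eq:super}, take $(f,\bar\vz)$ feasible for $\Psi_{t-1}(N)$, take $\vz'\in Z$, and let $\xi=\xi(B(\vz'))$.
By concavity of $B$, the pair
\[
\Big(f+\xi-B(\vz'),\ \ \frac{(t-1)\bar\vz+\vz'}t\Big)
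\]
is feasible for $\Psi_t(N+\xi)$.
Each $\xi(I)$ is Bernoulli with mean $B(\vz')(I)\le v_I/m$.
Lemma \ref{lem:mgf} thus gives $\EE\,G_t(f+\xi-B(\vz'))\le G_{t-1}(f)$.
Taking the infimum over $(f,\bar\vz)$ proves \eqref{eq:super}.

Run the strategy of Theorem \ref{thm:seq} on the labeled draws.
Round $t$ needs $n+1$ values of $\Psi_t$ along a chain.
If these are computed to accuracy $\zeta=\delta/(6m)$, taking running maxima restores monotonicity and preserves the accuracy.
The supermartingale inequality then holds up to $2\zeta$ per round.
Writing $N=N_m$ and using \eqref{eq:union},
\[
\EE\,\Psi_m(N)\le G_0(0)+2m\zeta\le2\delta/3.
\]
So with probability at least $1-2\delta/3$ we have $\Psi_m(N)<1$.
Then some feasible pair makes every term of $G_m$ less than $1$. That is, there are $f$ and $\bar\vz\in Z$ with
\begin{equation}\label{eq:event1}
N\le mB(\bar\vz)+f,\qquad|f(I)|\le\tau_I\quad\text{for all }I\in\cI.
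\end{equation}

\medskip\noindent\emph{Step 3: from observed to true errors.}
Let $\bar\rho=\frac1m\sum_t\rho_t$, $A_t=\sum_{s\le t}L(\rho_s,\vz)$, and $A=A_m=mL(\bar\rho,\vz)$.
By Lemma \ref{lem:mgf}, $\exp(\pm\eta_I(N_t-A_t)(I)-\eta_I^2A_t(I))$ is a supermartingale for each $I$ and each sign.
By Markov's inequality and \eqref{eq:union}, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:event2}
|N(I)-A(I)|\le\eta_IA(I)+\beta_I/\eta_I\qquad\text{for all }I\in\cI.
\end{equation}
Assume \eqref{eq:event1} and \eqref{eq:event2}. In the rest of this step, subscripts on $A$ and $N$ denote coordinates.

Fix $i$ and a fiber of $\pi_0$ in $\cK_i$.
Let $k$ maximize $A_k-mB_k(\bar\vz)$ over this fiber.
Abbreviate $I_d=I_d(k)$, with parameters $v_d,\beta_d,\eta_d,\tau_d$.
Each $\pi_{d-1}(k)$ lies in the fiber. So for $d\ge1$, maximality and \eqref{eq:cell} give
\[
A(I_d)\le A_{\pi_{d-1}(k)}-A_k\le m\big(B_{\pi_{d-1}(k)}(\bar\vz)-B_k(\bar\vz)\big)\le v_d.
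\]
Hence $N(I_d)-A(I_d)\le\tau_d$ by \eqref{eq:event2}.

The interval $I_0$ starts at $0$, so \eqref{eq:cap} and \eqref{eq:event1} give $N(I_0)\le v_0+\tau_0$.
Rearranging \eqref{eq:event2},
\[
(1-\eta_0)\big(A(I_0)-N(I_0)\big)\le\eta_0N(I_0)+\beta_0/\eta_0\le(1+\eta_0)\tau_0.
\]
Thus $A(I_0)-N(I_0)\le3\tau_0$.

Let $k'=\pi_D(k)$. Apply \eqref{eq:chain} and \eqref{eq:sum} to $A-N$ and then to $f$, and finish with \eqref{eq:cell} and $mu2^{-D}\le R$:
\[
A_k\le A_{k'}\le N_{k'}+72R\le mB_{k'}(\bar\vz)+96R\le mB_k(\bar\vz)+97R.
\]
By the choice of $k$, the bound $A_k\le mB_k(\bar\vz)+97R$ holds on the whole fiber, and hence on all of $\cK_i$.

For $k\in\cK_i$ we have $u<2V_k$ and $\beta\le3\lambda(V_k)$.
If $mV_k\ge\lambda(V_k)$, it follows that $R\le\sqrt{15mV_k\lambda(V_k)}\le4m\,\varepsilon(V_k)$. Therefore
\begin{equation}\label{eq:bulk}
L_k(\bar\rho,\vz)\le B_k(\bar\vz)+388\,\varepsilon(V_k)\qquad\text{whenever }V_k>0\text{ and }mV_k\ge\lambda(V_k).
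\end{equation}

\medskip\noindent\emph{Step 4: the top of the list.}
The function $\lambda$ is decreasing.
The function $\varepsilon$ is increasing, since $(u\lambda(u))'=\lambda(u)-1/\ln(4/u)\ge\ln4-1/\ln4>0$.
Let $u_0$ be the largest $u\in(0,1]$ with $mu\le\lambda(u)$.
Then $u\le\varepsilon(u)$ for all $u\le u_0$.

Let $k_d=\max\{k\ge0:V_k\le u_02^{-d}\}$ for $d=0,\dots,d^*$, where $d^*$ is the first index with $V_{k_{d^*}}=0$.
By Theorem \ref{thm:weights}, some ranker has worst-case error $V_{k_d}$ at cutoff $k_d$.
Draw from it, and call its first $k_d$ examples, with their predictions, list $d$.
To draw from $\hat\rho$, concatenate lists $d^*,\dots,0$ and then a full list from $\bar\rho$.
Keep only the first occurrence of each example, with its prediction.

The first $k$ retained entries lie within any prefix of the concatenation that contains $k$ distinct examples.
So their expected error is at most that of the prefix. There are three cases.
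\begin{itemize}
\item If $V_k=0$, list $d^*$ is such a prefix, and the error is $0$.
\item If $u_02^{-d-1}<V_k\le u_02^{-d}$ for some $d\ge0$, use lists $d^*,\dots,d$. The error is at most $2u_02^{-d}\le4V_k\le4\varepsilon(V_k)$.
\item If $V_k>u_0$, use all these lists and the first $k$ entries from $\bar\rho$. The error is at most $2u_0+L_k(\bar\rho,\vz)$. Here $2u_0\le2\varepsilon(V_k)$, and \eqref{eq:bulk} applies.
\end{itemize}
This proves the main bound.
Its two consequences follow from $B_k(\bar\vz)\le V_k$, $S_w(B(\bar\vz))\le W(w)$ and $\varepsilon(V_k)\le\varepsilon(1)$.

Finally, $|\cI|=O(n\log(2m))$.
Each round takes $n+1$ convex programs and one linear program.
Another $n$ linear programs give all the $V_k$ and the rankers of Step 4.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The instance.}
Divide the examples into $J$ blocks, each with five groups of size $n/(5J)$. Put
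\[
\beta=\ln(J/\delta),\qquad v_i=4^{i-J-1},\qquad\Delta_i=\tfrac17\sqrt{Jv_i\beta/m}\qquad(i\in[J]).
\]
The assumption on $m$ gives $\Delta_i\le v_i/13$. Let
\[
d^0=(4,4,5,5,13),\qquad d^1=(8,0,7,7,9).
\]
For $\omega\in\{0,1\}^J$, define $\vz^\omega$ by setting $e_j=(1-z_j)/2$ equal to $v_i+\Delta_id^{\omega_i}_a$ on group $a$ of block $i$.
On block $i$ we then have $v_i\le e_j\le2v_i\le\frac12$, so $+1$ is an optimal prediction everywhere.

Each block has three specialists.
They predict $+1$ on its groups $\{1,2\}$, $\{2,3,4\}$ and $\{1,\dots,5\}$ respectively, and $0$ elsewhere.
Both $d^0$ and $d^1$ have sums $8$, $14$ and $31$ on these sets.
So $\vb=\frac1n\vF\vz^\omega$ does not depend on $\omega$, and every constraint is tight at every $\vz^\omega$.

Let $T_i^0$ consist of the blocks before $i$ and groups $1,2$ of block $i$.
Let $T_i^1$ consist of the blocks before $i$ and groups $2,3,4$ of block $i$.
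Put $k_i^a=|T_i^a|$, so that $k_i^0<k_i^1$.
Each $T_i^a$ is a disjoint union of supports of specialists.
Predicting $+1$ on it therefore shows that, for every $\omega$,
\begin{equation}\label{eq:tight}
V_{k_i^a}\le\frac1n\sum_{j\in T_i^a}e_j\le\frac1{5J}\Big(6v_i+10\sum_{i'<i}v_{i'}\Big)\le\frac{2v_i}J\le\frac1{2J}.
\end{equation}
Any $k_i^a$ examples include at least $2n/(5J)$ from blocks $i,\dots,J$.
So $V_{k_i^a}\ge2v_i/(5J)$, which gives $4/V_{k_i^a}\le10J4^J$ and
\begin{equation}\label{eq:lam}
\lambda(V_{k_i^a})\le\ln(6J/\delta)\le4\beta.
\end{equation}

\emph{A good ranker identifies $\omega$.}
If $\omega_i=a$, every value $e_j$ outside $T_i^a$ exceeds every value inside it by at least $\Delta_i$.
By \eqref{eq:tight}, $L_{k_i^a}(\hat\rho,\vz^\omega)-V_{k_i^a}$ is then at least $\Delta_i/n$ times the expected number of examples among the first $k_i^a$ that lie outside $T_i^a$.
This number also counts the members of $T_i^a$ missing from the first $k_i^a$.

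Let $s_i$ be the expected fraction, under $\hat\rho$, of group $1$ of block $i$ ranked among the first $k_i^0$.
That group lies inside $T_i^0$ and outside $T_i^1$.
So the excess is at least $(1-s_i)\Delta_i/(5J)$ if $\omega_i=0$, and at least $s_i\Delta_i/(5J)$ if $\omega_i=1$.
Define $\hat\omega_i=\vone[s_i\le\frac12]$.
If $\hat\omega_i\ne\omega_i$, then by \eqref{eq:tight} and \eqref{eq:lam} the excess at $k=k_i^{\omega_i}$ is at least
\[
\frac{\Delta_i}{10J}=\frac1{70}\sqrt{\frac{v_i\beta}{Jm}}\ge\frac{\varepsilon(V_k)}{70\sqrt8}\ge\frac{\varepsilon(V_k)}{200}.
\]

\emph{No learner identifies $\omega$ reliably.}
Suppose that $\Pr[\hat\omega\ne\omega]\le\delta$ for every $\omega$.
Let $P_0$ be the law of the data and the learner's coins under $\omega=0$, and $P_i$ their law under the $i$th unit vector.
Let $E_i$ be the event that $\hat\omega$ is the $i$th unit vector.
These events are disjoint, so some $i$ has $P_0(E_i)\le\delta/J$.

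Since $\|d^1-d^0\|_2^2=56$ and $e_j(1-e_j)\ge v_i/2$ on block $i$, the $\chi^2$ divergence of one draw under $P_i$ from one under $P_0$ is at most
\[
\frac1{5J}\cdot\frac{56\Delta_i^2}{v_i/2}\le\frac\beta{2m}.
\]
By Cauchy--Schwarz,
\[
\frac9{16}\le P_i(E_i)^2\le P_0(E_i)\Big(1+\frac\beta{2m}\Big)^m\le\frac\delta J\sqrt{\frac J\delta}\le\frac12,
\]
a contradiction.
\end{proof}

\subsection{Ancillary Results}

Both lemmas are standard.

\begin{lem}\label{lem:hull}
The convex hull of the signed permutations of $(w_1,\dots,w_n)$ is the set $Q$ defined by \eqref{eq:major}.
\end{lem}
\begin{proof}
The set $Q$ is convex and contains every signed permutation.
For $\vq\in Q$ and $\vs\in\RR^n$, rearrangement and summation by parts give
$\vs^\top\vq\le\sum_i|\vs|_{(i)}|\vq|_{(i)}\le\sum_i|\vs|_{(i)}w_i$.
A signed permutation attains the last value, so no hyperplane separates $\vq$ from the hull.
\end{proof}

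\begin{lem}\label{lem:mgf}
If $X$ is Bernoulli with mean $a$ and $|\eta|\le1$, then $\EE\,e^{\eta(X-a)}\le e^{\eta^2a}$.
\end{lem}
\begin{proof}
We have $\EE\,e^{\eta X}=1+a(e^\eta-1)\le\exp(a(\eta+\eta^2))$.
\end{proof}

\section{Ranking with General Labels and Losses}\label{sec:general}

Let $\mathcal Y$ and $\mathcal A$ be finite sets of labels and predictions, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be any loss.
A labeling now assigns a distribution $z_j$ on $\mathcal Y$ to each example, and $Z$ is any nonempty compact convex set of labelings.
Rankers have $\vg\in\mathcal A^n$, and
\[
L_k(\rho,\vz)=\frac1n\,\EE_\rho\sum_{j:\,r_j\le k}\ \sum_yz_j(y)\ell(g_j,y).
\]
Let $nB_k(\vz)$ be the sum of the $k$ smallest conditional risks $\min_a\sum_yz_j(y)\ell(a,y)$.
Define $V_k$ as the minimax loss over randomized classifiers with abstain rate at most $1-k/n$.
In the sequential game, charge an error with probability $\ell(g_j,y)$, using one coin for all cutoffs $k\ge r_j$.

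\begin{thm}
In this setting, the first equality of Theorem \ref{thm:weights}, Theorem \ref{thm:seq}, Corollary \ref{cor:dkw} and the error bounds of Theorem \ref{thm:main} hold with the same constants.
\end{thm}
\begin{proof}
The curve $L$ is biaffine.
Predicting an action of least conditional risk and sorting by that risk attains every $B_k$.
Thus $B_k$ is concave, its increments are nondecreasing and lie in $[0,1/n]$, and the minimax theorem gives $V_k=\max_{\vz\in Z}B_k(\vz)$.
This is Observation \ref{obs:bayes}.
The error vector of a round is a nondecreasing $0/1$ vector with mean $L(\rho_t,\vz_t)$, so it has the law of $\xi(L(\rho_t,\vz_t))$.
The proofs of the listed results use no other properties of the labels or the loss.
\end{proof}

For computation, suppose $Z=\{\vz:\frac1n\sum_{j,y}z_j(y)\vx_j(y)\ge\vb\}$ for given vectors $\vx_j(y)\in\RR^p$.
The binary model has $\vx_j(y)=y\vx_j$.
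Put $\mu_{jia}=\Pr_\rho[r_j=i,\ g_j=a]$. Linear programming duality gives
\[
W(w)=\min_{\sigma\ge0,\ \mu}\Big[-\vb^\top\sigma+\frac1n\sum_j\max_y\Big(\vx_j(y)^\top\sigma+\sum_{i,a}w_i\mu_{jia}\ell(a,y)\Big)\Big],
\]
where $\mu\ge0$ and the matrix $(\sum_a\mu_{jia})_{j,i}$ is doubly stochastic.
Every such $\mu$ comes from a ranker.
Draw $r$ from a Birkhoff--von Neumann decomposition of that matrix, and then set $g_j=a$ with probability proportional to $\mu_{j,r_j,a}$.
A minimax ranker is therefore obtained from a linear program of size polynomial in $n$, $p$, $|\mathcal A|$ and $|\mathcal Y|$.

\end{document}
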